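\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Relaxed Greedy Algorithms on Small Targets:\\ Sharp Constants and the Cost of Line Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms with convex relaxation are not homogeneous, so their error bounds on $A_1(\D)$ cannot be rescaled to targets of atomic norm $\theta<1$. We determine how the worst-case error depends on $\theta$. It is asymptotic to $\sqrt{\theta}/\sqrt m$ for the step $1/m$, to $\sqrt{\theta/(2m^\alpha)}$ for the step $1/m^\alpha$ with $0<\alpha<1$, and to $(1+\theta)/(2\sqrt m)$ for exact line search. Thus line search has a strictly larger worst-case error than the step $1/m$ for every $\theta<1$, by a factor that is unbounded as $\theta\to0$. We also show that no prescribed sequence of steps gives the order $\theta/\sqrt m$ for all $\theta$. The smallest possible loss on the range $2^{-J}\le\theta\le1$ is $J^{1/2+o(1)}$.
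\end{abstract}

\section{Introduction}

The Relaxed Greedy Algorithm (RGA) of DeVore and Temlyakov \cite{DT} approximates an element of a Hilbert space by convex combinations of atoms from a dictionary. At step $m$ it gives weight $1/m$ to the atom best aligned with the residual. García \cite{G} proposed the weights $1/m^\alpha$ instead, which defines the Power-Relaxed Greedy Algorithm (PRGA). Berná and García \cite{BG} proved that it may fail to converge if $\alpha>1$; see also \cite{B}. They also studied the Convex-Relaxed Greedy Algorithm (CRGA), where the weight is found by exact line search, as in the methods of Frank--Wolfe and Gilbert \cite{FW,Gi}. Their bound for the CRGA is slightly smaller than the classical bound for the RGA.

Both the counterexample and the optimality example in \cite{BG} have atomic norm exactly one. However, this norm is seldom known. One usually divides the target by an upper estimate, and so runs the algorithm on an element whose atomic norm $\theta$ is unknown and possibly small. This makes no difference to homogeneous methods, such as the Orthogonal Greedy Algorithm or the relaxation with a free coefficient in \cite{BCDD}. We ask what difference it makes to the RGA, the PRGA and the CRGA.

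The sharp constant of the RGA turns out to be the \emph{geometric} mean of $\theta$ and $1$, and that of the CRGA is their \emph{arithmetic} mean. Hence overestimating the atomic norm by a large factor $M$ multiplies the worst-case error by $\sqrt M$ for the step $1/m$, and by about $M/2$ for line search. The step $1/m$ is not the best prescribed step either: an oscillating sequence of steps reduces this factor to $O(\sqrt{\log M})$, simultaneously for all overestimates up to $M$.

Earlier comparisons of step rules rely on the geometry of a particular convex set. For a target in the relative interior, line search converges linearly, whereas the step $1/m$ gives the error $O(1/m)$; see \cite{BLO}, and \cite{CERA} for sparse targets and incoherent dictionaries. Prescribed steps can be faster for solutions on the boundary of a polytope \cite{WKP}. Our results are uniform over all dictionaries. The closest explanation for them comes from \cite{LKTJ}, where Frank--Wolfe steps are shown to approach pure greedy steps as the radius grows, since the Pure Greedy Algorithm is known to be slow \cite{LT,KS}. That limit is taken at a fixed step, and does not describe the regime of fixed $\theta$ and $m\to\infty$ studied here.

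Section \ref{notation} contains the definitions and the statements. The PRGA is treated in Section \ref{secpower}, the CRGA in Section \ref{secline}, and arbitrary prescribed steps in Section \ref{secschedule}.

\section{Notation and main results}\label{notation}

Throughout, $\mathbb H$ is a real Hilbert space. A \textit{dictionary} is a set $\D=-\D$ of unit vectors with dense span, and $A_1(\D)$ is its closed convex hull. We write $\|x\|_\D:=\sup_{g\in\D}\ip{x}{g}$. We always take $0<\theta\le1$. Every $f\in\theta A_1(\D)$ satisfies
\begin{equation}\label{dual}
\|f\|\le\theta,\qquad |\ip{x}{f}|\le\theta\|x\|_\D\quad(x\in\mathbb H).
\end{equation}

Each algorithm below starts from $0$, and at step $m$ selects an atom $g_m$ whose inner product with the current residual is maximal. As usual, we consider runs in which these maxima are attained. For a given algorithm, $E_m(\theta)$ denotes the supremum of the error after $m$ steps over all $\mathbb H$, all $\D$, all $f\in\theta A_1(\D)$ and all ways of breaking ties. We write $x_m\sim y_m$ if $x_m/y_m\to1$.

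\subsection{The RGA and the PRGA}

A \textit{schedule} is a sequence $(\lambda_m)_{m\ge2}$ in $(0,1)$, chosen independently of $f$ and $\D$. It defines the approximants
\[
T_1:=\ip{f}{g_1}g_1,\qquad T_m:=(1-\lambda_m)T_{m-1}+\lambda_mg_m\quad(m\ge2).
\]
The PRGA corresponds to $\lambda_m=m^{-\alpha}$, and the RGA to $\alpha=1$. The \textit{weights} of a schedule are given by
\[
w_1=W_1:=1,\qquad W_m:=\frac{W_{m-1}}{1-\lambda_m},\qquad w_m:=W_m-W_{m-1}=\lambda_mW_m.
\]
Conversely, any positive numbers $w_2,w_3,\dots$ determine a schedule. The rescaled residuals $R_m:=W_m(f-T_m)$ satisfy $\|R_1\|\le\|f\|$ and
\begin{equation}\label{rec}
R_m=R_{m-1}+w_m(f-g_m),\qquad \ip{R_{m-1}}{g_m}=\|R_{m-1}\|_\D\qquad(m\ge2).
\end{equation}

For $0<\alpha\le1$ it is known that $E_m(1)\le2m^{-\alpha/2}$ (see \cite{DT} for $\alpha=1$ and \cite{G} in general). The natural benchmark on $\theta A_1(\D)$ is $\theta/\sqrt m$. The Orthogonal Greedy Algorithm achieves it \cite{DT}, and the example in \cite[Proposition 5.3]{BG}, multiplied by $\theta$, shows that no $m$-term method has a smaller order.

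\begin{question}\label{question}
How does $E_m(\theta)$ depend on $\theta$, and which relaxation steps come closest to the order $\theta/\sqrt m$ when $\theta$ is unknown?
\end{question}

We begin with power steps. Put $\Lambda_m:=W_m^{-2}\sum_{k=1}^mw_k^2$.

\begin{theorem}\label{power}
Let $0<\alpha\le1$. For every $f\in\theta A_1(\D)$, the PRGA satisfies
\[
\|f-T_m\|\le\sqrt{\theta\Lambda_m}+\frac4{m^\alpha},\qquad m=1,2,\dots
\]
In particular, the error of the RGA is at most $\sqrt{\theta/m}+4/m$. Moreover,
\[
E_m(\theta)\sim\sqrt{\frac\theta m}\quad\text{if }\alpha=1,\qquad
E_m(\theta)\sim\sqrt{\frac\theta{2m^\alpha}}\quad\text{if }\alpha<1.
\]
\end{theorem}

\subsection{The Convex-Relaxed Greedy Algorithm}

In the CRGA, $f_0:=0$, and $f_m:=(1-\gamma_m)f_{m-1}+\gamma_mg_m$ is the point of the segment $[f_{m-1},g_m]$ nearest to $f$. We write $r_m:=f-f_m$. The estimate in \cite[Theorem 2.5]{BG} is $E_m(1)\le2/\sqrt{m+4}$.

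\begin{theorem}\label{line}
For every $f\in\theta A_1(\D)$, the CRGA satisfies
\[
\|f-f_m\|\le\frac{1+\theta}{2\sqrt m},\qquad m=1,2,\dots
\]
Conversely, for every $\varepsilon>0$ there are a dictionary and two of its atoms $h_+,h_-$ such that, for $f=\frac\theta2(h_++h_-)$, every greedy choice is unique and
\[
\lim_{m\to\infty}\sqrt m\,\|f-f_m\|>\frac{1+\theta}2-\varepsilon.
\]
Consequently, $E_m(\theta)\sim(1+\theta)/(2\sqrt m)$.
\end{theorem}

So the constant stays above $1/2$ however small $\theta$ is, even for targets made of two atoms. For $\theta=1$, the constant $1$ is classical for the variant that optimizes the atom and the step jointly \cite{J,Ba}.

\subsection{Arbitrary schedules}

Given a schedule, put $K(\theta):=\limsup_{m\to\infty}\sqrt m\,E_m(\theta)$. The loss with respect to the benchmark is $K(\theta)/\theta$. For the RGA, its maximum on $[2^{-J},1]$ is $2^{J/2}$.

\begin{theorem}\label{schedule}
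Let $J\ge2$ be an integer.
\begin{enumerate}
\item If the weights $w_2,w_3,\dots$ repeat the block $2^{-1},2^{-2},\dots,2^{-J}$, then
\[
E_m(\theta)\le7\theta\sqrt{\frac Jm}+\frac{2J}m\qquad\text{for all }\theta\in[2^{-J},1]\text{ and }m\ge1.
\]
In particular, $K(\theta)/\theta\le7\sqrt J$ on this range.
\item There is an absolute constant $c>0$ such that every schedule satisfies
\[
\sup_{2^{-J}\le\theta\le1}\frac{K(\theta)}\theta\ge c\,\frac{\sqrt J}{\ln J}.
\]
In particular, no schedule has $K(\theta)=O(\theta)$ on $(0,1]$.
\end{enumerate}
\end{theorem}

We do not know whether the factor $\ln J$ can be removed. Logarithmic costs of adapting to an unknown radius also occur in stochastic optimization \cite{CH}. Here there is no noise, and the obstruction is combinatorial.

\section{Proof of Theorem \ref{power}}\label{secpower}

We first collect the properties of the weights.

\begin{lemma}\label{weights}
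Let $\lambda_m=m^{-\alpha}$ with $0<\alpha\le1$. Then $(w_m)$ is nondecreasing, $w_m/w_{m-1}\to1$, and every real sequence $(y_k)$ satisfies
\begin{equation}\label{abel}
\Bigl|\sum_{k=2}^mw_k(y_k-y_{k-1})\Bigr|\le2w_m\max_{k\le m}|y_k|.
\end{equation}
Moreover, $\Lambda_m=1/m$ if $\alpha=1$, and $\Lambda_m\sim1/(2m^\alpha)$ if $\alpha<1$.
\end{lemma}

\begin{proof}
The ratio $w_m/w_{m-1}=(m-1)^\alpha/(m^\alpha-1)$ tends to $1$, and is at least $1$ by subadditivity of $x^\alpha$. Summation by parts then gives \eqref{abel}. If $\alpha=1$, all weights equal $1$. If $\alpha<1$, the identity $\Lambda_m=(1-\lambda_m)^2\Lambda_{m-1}+\lambda_m^2$ shows that $x_m:=m^\alpha\Lambda_m$ satisfies
\[
x_m=(1-\eta_m)x_{m-1}+\lambda_m,\qquad \eta_m=(2+o(1))\lambda_m.
\]
Since $\eta_m\to0$, $\sum\eta_m=\infty$ and $\lambda_m/\eta_m\to1/2$, we get $x_m\to1/2$.
\end{proof}

The following example gives the lower bound.

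\begin{proposition}\label{powerlower}
Let $(e_i)_{i\ge0}$ be an orthonormal basis, $0<c<1$ and $\sigma:=\sqrt{1-c^2}$. Put $h_i:=ce_0+\sigma e_i$, $\D:=\{\pm h_i\}_{i\ge1}$ and $f:=\theta ce_0$. Then $f\in\theta A_1(\D)$, and the PRGA with $0<\alpha\le1$ satisfies
\[
\|f-T_m\|^2=(1-c^2)\,\theta\Lambda_m+O(m^{-2\alpha}).
\]
\end{proposition}

\begin{proof}
The averages of the $h_i$ tend to $ce_0$, so $\D$ is a dictionary and $f\in\theta A_1(\D)$. Write $W_mT_m=\sum_iv_i(m)h_i$ and
\[
U_m:=\theta W_m-\sum_iv_i(m),\qquad Q_m:=\sum_iv_i(m)^2,\qquad N_m:=\sum_i\max\{-v_i(m),0\}.
\]
Then
\[
\|R_m\|^2=c^2U_m^2+\sigma^2Q_m,\qquad \ip{R_m}{h_i}=c^2U_m-\sigma^2v_i(m).
\]
After the first step, the only nonzero coefficient is $\theta c^2$. For $m\ge2$ write $g_m=s_mh_i$ with $s_m=\pm1$, so that $U_m-U_{m-1}=(\theta-s_m)w_m$.

\medskip
\noindent\emph{Step 1.} If $s_m=1$, then $w_m$ is added to a smallest coefficient, which is nonpositive because some coefficients vanish. If $s_m=-1$, then $w_m$ is subtracted from a largest coefficient, which is nonnegative. By induction, $|v_i(m)|\le w_m$ for all $i$. Hence the modified coefficient becomes nonnegative in the first case and nonpositive in the second. In both cases,
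\begin{equation}\label{Q}
Q_m-Q_{m-1}=s_mw_m^2+2w_m(N_m-N_{m-1})=\theta w_m^2+w_m(y_m-y_{m-1}),
\end{equation}
where $y_m:=2N_m-U_m$.

\medskip
\noindent\emph{Step 2.} If $c^2|U_{m-1}|>\sigma^2w_{m-1}$, then all the numbers $\ip{R_{m-1}}{h_i}$ have the sign of $U_{m-1}$, and so does $s_m$. In that case $|U_m|\le\max\{|U_{m-1}|,2w_m\}$. By induction, $|U_m|\le(\sigma^2/c^2+2)w_m$ for all $m$.

\medskip
\noindent\emph{Step 3.} Since $u_m:=U_m/w_m$ is bounded, for large $m$ we have
\[
u_m-u_{m-1}=\theta-s_m-\Bigl(1-\frac{w_{m-1}}{w_m}\Bigr)u_{m-1}\ge-s_m.
\]
So there is $C>0$ with $\sum_{k\in I}(-s_k)\le C$ for every finite interval of indices $I$. The number $n_m$ of negative coefficients satisfies $n_1=0$ and $n_m\le\max\{n_{m-1}-s_m,0\}$ by Step 1. Therefore $n_m\le C$ and $N_m\le Cw_m$.

Thus $y_m=O(w_m)$, and \eqref{Q} and \eqref{abel} give $Q_m=\theta\sum_{k\le m}w_k^2+O(w_m^2)$. It remains to divide $\|R_m\|^2$ by $W_m^2$.
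\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Put $t_k:=\|R_k\|_\D$, $b_k:=\ip{R_k}{f}$ and $\delta_k:=\|f\|^2-\ip{f}{g_k}$. For $k\ge2$, \eqref{dual} and \eqref{rec} give $b_k-b_{k-1}=w_k\delta_k$ and
\[
\|R_k\|^2-\|R_{k-1}\|^2\le-2(1-\theta)w_kt_{k-1}+w_k^2(1-\|f\|^2+2\delta_k).
\]
Because $-g_k$ is also an atom, two consecutive values of $t_k$ cannot both be small:
\[
t_{k-1}+t_k\ge\ip{R_{k-1}-R_k}{g_k}=w_k(1-\|f\|^2+\delta_k).
\]
Writing $-2t_{k-1}=(t_k-t_{k-1})-(t_{k-1}+t_k)$, we obtain
\[
\|R_k\|^2-\|R_{k-1}\|^2\le\theta w_k^2+w_k(y_k-y_{k-1}),\qquad y_k:=(1-\theta)t_k+(1+\theta)b_k.
\]
Here $|y_k|\le2\|R_k\|$, and also $\|R_1\|^2\le\theta w_1^2$. Let $M:=\max_{k\le m}\|R_k\|$. Summing up to an index where this maximum is attained and using \eqref{abel}, we get
\[
M^2\le\theta W_m^2\Lambda_m+4w_mM.
\]
Hence $M\le W_m\sqrt{\theta\Lambda_m}+4w_m$, which proves the upper bound. The asymptotic formulas follow from Lemma \ref{weights} and Proposition \ref{powerlower}, since $c$ is arbitrarily small.
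\end{proof}

\section{Proof of Theorem \ref{line}}\label{secline}

Line search takes a simple form after an inversion in the unit sphere. When $r_m\ne0$, we put
\[
a_m:=\|r_m\|^2,\qquad Z_m:=r_m/a_m,\qquad\text{so that }\|Z_m\|^2=1/a_m.
\]

\begin{lemma}\label{inversion}
Suppose that $r_{m-1}\ne0$ and $g_m=f+\nu r_{m-1}+p$, where $\nu\ge0$ and $p\perp r_{m-1}$. If $p=0$, the line search gives $r_m=0$. Otherwise $r_m\ne0$ and
\[
Z_m=Z_{m-1}-\frac{1+\nu}{\|p\|^2}\,p,\qquad \gamma_m=\frac{(1+\nu)a_m}{\|p\|^2}\in(0,1).
\]
\end{lemma}

\begin{proof}
The search direction is $g_m-f_{m-1}=(1+\nu)r_{m-1}+p$, with squared norm $\Delta:=(1+\nu)^2a_{m-1}+\|p\|^2$. The unconstrained minimizer $(1+\nu)a_{m-1}/\Delta$ lies in $(0,1]$, so it equals $\gamma_m$. It is less than $1$ if $p\ne0$. Therefore
\[
r_m=\frac{\|p\|^2}\Delta\,r_{m-1}-\gamma_mp,\qquad a_m=\frac{\|p\|^2a_{m-1}}\Delta,
\]
and the formulas follow.
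\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{line}]
We may assume $r_m\ne0$. Then all earlier residuals are nonzero. Put $\kappa:=2/(1+\theta)\in[1,2)$. Fix $1\le k\le m$ and write
\[
g_k=f+\nu r_{k-1}+p\ \text{ with }p\perp r_{k-1},\qquad t:=\|r_{k-1}\|_\D,\qquad b:=\ip{r_{k-1}}{f}.
\]

\medskip
\noindent\emph{Step 1.} We have $\nu a_{k-1}=t-b$. Since $f_{k-1}\in A_1(\D)$, we also have $a_{k-1}=b-\ip{r_{k-1}}{f_{k-1}}\le t+b$. The inequality $b\le\theta t$ is equivalent to $(1+\theta)(t-b)\ge(1-\theta)(t+b)$. Hence $1+\nu\ge\kappa$. By Lemma \ref{inversion}, $p\ne0$, and with $\omega:=(1+\nu)/\|p\|^2$,
\begin{equation}\label{growth}
Z_k-Z_{k-1}=-\omega p,\qquad \|Z_k\|^2-\|Z_{k-1}\|^2=(1+\nu)\omega\ge\kappa\omega.
\end{equation}

\medskip
\noindent\emph{Step 2.} Note that $\|f+\nu r_{k-1}\|^2=\|f\|^2+\nu(t+b)\ge\|f\|^2$. So $\|g_k\|=1$ implies $1-\|f\|^2\ge\|p\|^2+2\ip{f}{p}$. Multiplying by $\omega$ gives
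\[
(1-\|f\|^2)\,\omega+2\ip{f}{Z_k-Z_{k-1}}\ge1+\nu\ge\kappa.
\]
Together with \eqref{growth}, this shows that the function
\[
\Psi(Z):=(1-\|f\|^2)\|Z\|^2+2\kappa\ip{f}{Z}
\]
satisfies $\Psi(Z_k)\ge\Psi(Z_{k-1})+\kappa^2$.

\medskip
\noindent\emph{Step 3.} As $\ip{f}{Z_0}=1$, we have $\Psi(Z_0)\ge2\kappa\ge\kappa^2$. Also $2\kappa\ip{f}{Z}\le\|f\|^2\|Z\|^2+\kappa^2$ for every $Z$. Thus
\[
(m+1)\kappa^2\le\Psi(Z_m)\le\|Z_m\|^2+\kappa^2,
\]
that is, $a_m\le1/(\kappa^2m)$.
\end{proof}

For the lower bound, both inequalities in Step 1 must be almost equalities. As in the constructions for the Pure Greedy Algorithm in \cite{DT,LT,KS}, we build each atom from the current residual and a new direction, and verify the greedy condition afterwards. The difficulty is that $\ip{Z_m}{f}$ starts at $1$ and has to descend to about $\theta/(1+\theta)$. We first wait until the starting point $0$ has little weight in $f_m$. After that, $\ip{Z_m}{f}$ can be lowered while the numbers $\ip{Z_m}{g_k-f}$ for the old atoms hardly move.

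\begin{proof}[Proof of the lower bound in Theorem \ref{line}]
Work in an infinite-dimensional Hilbert space, and fix $0<\delta\le1/4$ and orthonormal vectors $e_0,e_*$. All vectors $e_m$ chosen below are orthogonal to $e_*$. Put
\[
h_\pm:=\delta e_0\pm\sqrt{1-\delta^2}\,e_*,\qquad f:=\theta\delta e_0,\qquad
\rho_*:=\frac\theta{1+\theta},\qquad \nu_*:=\frac{1-\theta}{1+\theta}+\frac\delta\theta\le\frac1\theta.
\]
Starting with $r_0=f$, we define
\[
g_m:=f+\nu_mr_{m-1}+\sigma_me_m
\]
and obtain $r_m$ by line search. Here $\nu_m\in\{1/\theta,\nu_*\}$ and the unit vector $e_m\perp r_{m-1}$ are specified below, and $\sigma_m>0$ is determined by $\|g_m\|=1$. Since $\|f+\nu_mr_{m-1}\|\le(1+1/\theta)\|f\|\le1/2$, such a $\sigma_m$ exists and lies in $[1/2,3/2]$. By Lemma \ref{inversion},
\begin{equation}\label{Z}
Z_m=Z_{m-1}-\mu_me_m,\qquad \frac1{a_m}=\frac1{a_{m-1}}+\mu_m^2,\qquad
\mu_m:=\frac{1+\nu_m}{\sigma_m}\in\Bigl[\frac23,\frac4\theta\Bigr].
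\end{equation}
We write $\rho_m:=\ip{Z_m}{f}$.

\medskip
\noindent\emph{Step 1: the first phase.} Take $\nu_m=1/\theta$ and $e_0,e_1,e_2,\dots$ orthonormal. Then $\rho_m=1$. Since $\gamma_m\ge4a_m/9$ and $1/a_m=O(m)$, the products $P_m:=\prod_{k\le m}(1-\gamma_k)$ tend to $0$. We end this phase at a step $n\ge1$ for which
\[
\eta:=\frac{P_n}{1-P_n}<\delta.
\]
The vectors $f,g_1-f,\dots,g_n-f$ form a basis of $V:=\operatorname{span}\{e_0,\dots,e_n\}$. Define $u\in V$ by
\[
\ip{u}{f}=1,\qquad \ip{u}{g_k-f}=\eta\quad(1\le k\le n).
\]
From $r_m=(1-\gamma_m)r_{m-1}-\gamma_m(g_m-f)$ we get $\ip{u}{r_m}=P_m-(1-P_m)\eta$ for $m\le n$. Hence
\begin{equation}\label{u}
0\le\ip{u}{r_m}\le1\quad(0\le m\le n),\qquad \ip{u}{r_n}=0.
\end{equation}

\medskip
\noindent\emph{Step 2: the descent.} Choose $\beta>0$ so small that, with $L:=\lceil3/(2\beta)\rceil$,
\begin{equation}\label{beta}
L\beta^2\|u\|^2\le1,\qquad \frac{4\beta}\theta\le\delta,\qquad \frac{3\beta}2<\frac{a_{n-1}-a_n}\theta.
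\end{equation}
The $L\times L$ matrix $I-\beta^2\|u\|^2\mathbf1\mathbf1^{\top}$ is positive semidefinite, so it is the Gram matrix of $L$ vectors orthogonal to $V$ and $e_*$. Adding $\beta u$ to each of them gives $L$ orthonormal vectors whose projections onto $V$ all equal $\beta u$. By \eqref{u}, they are orthogonal to $Z_n$.

We use them successively as $e_{n+1},e_{n+2},\dots$, still with $\nu_m=1/\theta$. The requirement $e_m\perp r_{m-1}$ holds by \eqref{Z}. Each such step lowers $\rho_m$ by $\mu_m\beta\in[2\beta/3,\delta]$. So there is a first index $N\le n+L$ with $\rho_N\le\rho_*+\delta$, and $\rho_N\ge\rho_*$.

\medskip
\noindent\emph{Step 3: the last phase.} For $m>N$, take $\nu_m=\nu_*$ and $e_m$ orthogonal to $e_0,\dots,e_{m-1}$. Then $\rho_m=\rho_N$ and $\sigma_m^2=1-\|f+\nu_*r_{m-1}\|^2\to1-\theta^2\delta^2$. By \eqref{Z},
\[
\lim_{m\to\infty}\sqrt m\,\|r_m\|=\frac{\sqrt{1-\theta^2\delta^2}}{2/(1+\theta)+\delta/\theta},
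\]
which tends to $(1+\theta)/2$ as $\delta\to0$.

Let $\D:=\{\pm h_+,\pm h_-\}\cup\{\pm g_k\}_{k\ge1}$, and let $\mathbb H$ be its closed span. It remains to show that $g_{m+1}$ is the unique maximizer of $\ip{Z_m}{\cdot}$ on $\D$.

\medskip
\noindent\emph{Step 4: the inner products.} Put $X(m,k):=\ip{Z_m}{g_k-f}$. We claim that
\begin{equation}\label{X}
-1-\delta<X(m,k)<\nu_{m+1}\qquad(m\ge0,\ k\ge1,\ k\ne m+1).
\end{equation}
For $m\ge n$, the projection of $Z_m$ onto $V$ is $Z_n-s_mu$, where $s_m:=1-\rho_m\in[0,1]$. There are three cases.
\begin{enumerate}
\item Suppose that $m,k\le n$, or that $m\ge n$ and $k>n$. The families $\{Z_0,e_1,\dots,e_n\}$ and $\{Z_n,e_{n+1},e_{n+2},\dots\}$ are each orthogonal. So \eqref{Z} gives
\[
X(m,k)=\nu_k-\sigma_k\mu_k=-1\quad(k\le m),\qquad X(m,k)=\nu_k\frac{a_{k-1}}{a_m}\quad(k>m).
\]
This implies \eqref{X}, because $(\nu_k)$ is positive and nonincreasing and $(a_k)$ is strictly decreasing.

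\item Suppose that $k\le n<m$. Then $g_k-f\in V$, so $X(m,k)=-1-s_m\eta\in(-1-\delta,-1]$.

\item Suppose that $m<n<k$. Then $Z_m\in V$, and $e_k$ projects onto $V$ as $\beta_ku$ with $\beta_k\in\{0,\beta\}$. Since $\ip{r_m}{Z_n}=1$,
\[
a_mX(m,k)=\nu_ka_{k-1}\bigl(1-s_{k-1}\ip{u}{r_m}\bigr)+\sigma_k\beta_k\ip{u}{r_m}.
\]
By \eqref{u} and \eqref{beta}, this number is nonnegative and at most $a_n/\theta+3\beta/2<a_{n-1}/\theta\le a_m\nu_{m+1}$.
\end{enumerate}

\medskip
\noindent\emph{Step 5: the greedy condition.} We have $\ip{Z_m}{g_{m+1}}=\rho_m+\nu_{m+1}>0$ and
\[
2\rho_m+\nu_{m+1}\ge2\rho_*+\nu_*\ge1+\delta.
\]
Hence \eqref{X} gives $|\ip{Z_m}{g_k}|=|\rho_m+X(m,k)|<\rho_m+\nu_{m+1}$ for $k\ne m+1$. Finally, $\ip{Z_m}{h_\pm}=\rho_m/\theta>0$, so we need $\rho_m(1-\theta)/\theta<\nu_{m+1}$. For $m<N$, this follows from $\rho_m\le1$ and $\nu_{m+1}=1/\theta$. For $m\ge N$, it follows from $\rho_m\le\rho_*+\delta$ and the definition of $\nu_*$.
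\end{proof}

\section{Proof of Theorem \ref{schedule}}\label{secschedule}

The reason for using halving weights is the identity $2^{-1}-2^{-2}-\dots-2^{-j}=2^{-j}$. Adding an atom once and then subtracting it $j-1$ times produces a net step of size $2^{-j}$, and some $j$ matches $\theta$. The next lemma shows that the greedy choices do almost as well as this strategy.

\begin{lemma}\label{block}
Let $f\in\theta A_1(\D)$ with $2^{-J}\le\theta\le1$, and put $\omega_k:=2^{-k}$. Suppose that $S_k=S_{k-1}+\omega_k(f-g_k)$ for $1\le k\le J$, where $g_k$ maximizes $\ip{S_{k-1}}{\cdot}$ on $\D$. Then
\[
\|S_J\|^2\le\|S_0\|^2+23\theta^2.
\]
\end{lemma}

\begin{proof}
Since $\ip{S_{k-1}}{f-g_k}\le0$, we always have
\begin{equation}\label{crude}
\|S_k\|^2\le\|S_{k-1}\|^2+4\omega_k^2.
\end{equation}
As $\sum_k4\omega_k^2\le4/3$, this settles the case $\theta>1/2$. Let $\theta\le1/2$, and choose $1\le j\le J$ with $\theta\le\omega_j<2\theta$.

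Let $\widetilde S_k$ be the sequence obtained from $S_0$ by using the atoms $g_1,-g_1,\dots,-g_1$. Then $\widetilde S_j=S_0+(1-\omega_j)f-\omega_jg_1$. By \eqref{dual} and the choice of $g_1$,
\[
\|\widetilde S_j\|^2\le\|S_0\|^2+2(\theta-\omega_j)\|S_0\|_\D+(\theta+\omega_j)^2\le\|S_0\|^2+9\theta^2.
\]
For $2\le k\le j$, put $d_k:=g_k+g_1$. Then $S_{k-1}=\widetilde S_{k-1}-\sum_{2\le i<k}\omega_id_i$, and
\begin{gather*}
\ip{S_{k-1}}{f-g_k}\le\ip{S_{k-1}}{f+g_1},\\
\|f-g_k\|^2=\|f+g_1\|^2-2\ip{f}{d_k},\qquad 2\ip{d_k}{g_1}=\|d_k\|^2.
\end{gather*}
Expand $\|S_j\|^2$ and $\|\widetilde S_j\|^2$ step by step. These relations and $\sum_{i<k\le j}\omega_k=\omega_i-\omega_j$ give
\[
\|S_j\|^2-\|\widetilde S_j\|^2\le\sum_{i=2}^j\Bigl(-\omega_i(\omega_i-\omega_j)\|d_i\|^2-2\omega_i(2\omega_i-\omega_j)\ip{d_i}{f}\Bigr).
\]
A term with $i<j$ is at most $\omega_i^2(-\frac12\|d_i\|^2+4\theta\|d_i\|)\le8\theta^2\omega_i^2$, so these terms contribute at most $\frac23\theta^2$. The term $i=j$, if present, is at most $4\theta\omega_j^2\le8\theta^2$. By \eqref{crude}, the steps after $j$ add at most $\frac43\omega_j^2\le\frac{16}3\theta^2$. Finally, $9+\frac23+8+\frac{16}3=23$.
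\end{proof}

For the lower bound, we use the fact that a few weights cannot produce signed sums at many different scales. The counting below is in the spirit of Goemans' lemma on geometrically decreasing signed sums; see \cite{R}. We say that an interval of indices $I$ \textit{realizes} $\tau>0$ if $\sum_{k\in I}\pm w_k\in[\tau,3\tau]$ for some choice of signs.

\begin{lemma}\label{count}
Let $\tau>0$. For $j=0,\dots,q-1$, let $\mathcal F_j$ be a family of disjoint subintervals of $\{1,\dots,m\}$, each of which realizes $4^{-j}\tau$. Then
\[
\sum_j|\mathcal F_j|\le2m(1+\ln q)\log_2(2q+1).
\]
\end{lemma}

\begin{proof}
Fix an index $k$. Each family has at most one interval containing $k$. List these intervals, with multiplicity, in order of their lengths $\ell_1\le\ell_2\le\cdots$.

Consider the signed sums attached to the first $i$ of them. They belong to different scales, so each exceeds the total of all smaller ones. Hence their $2^i$ subset sums are distinct. Each subset sum is a combination of the same at most $2\ell_i$ weights, with integer coefficients in $[-i,i]$. Thus $2^i\le(2i+1)^{2\ell_i}$, and
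\[
\sum_i\frac1{\ell_i}\le2\log_2(2q+1)\sum_{i=1}^q\frac1i\le2(1+\ln q)\log_2(2q+1).
\]
When we sum over $k$, every interval contributes exactly $1$ to the left-hand side.
\end{proof}

\begin{lemma}\label{many}
Fix a schedule, $A>0$ and $m\ge\max\{2,32A^2\}$, and put $N:=\lfloor m/(4A^2)\rfloor$. If $E_m(\theta)\le A\theta/\sqrt m$, then at least $N/24$ disjoint subintervals of $\{2,\dots,m\}$ realize $\tau:=W_m\theta/N$.
\end{lemma}

\begin{proof}
Run the algorithm in $\mathbb R^N$ with $\D=\{\pm e_1,\dots,\pm e_N\}$ and $f=\frac\theta N\sum_ie_i$. Let $v_i(k)$ be the $i$-th coordinate of $W_kT_k$, and put $\tau_k:=W_k\theta/N$. The $i$-th coordinate of $R_k$ is $\tau_k-v_i(k)$.

\medskip
\noindent\emph{Step 1.} We claim that $0\le v_i(k)\le2\tau_k$ for every coordinate $i$ not selected at step $k$. For $k=1$, all coordinates satisfy these bounds. As $\tau_k$ increases, the bounds persist while a coordinate is not selected. If step $k$ selects $i$ and step $k+1$ selects $i'\ne i$, then
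\[
|\tau_k-v_i(k)|\le|\tau_k-v_{i'}(k)|\le\tau_k,
\]
so $i$ satisfies the bounds at the moment it is left. The claim follows by induction.

Split $\{2,\dots,m\}$ into maximal intervals on which the same coordinate is selected. On such an interval $I$, that coordinate changes by a signed sum $\Delta_I=\sum_{k\in I}\pm w_k$. We have just seen that $|\Delta_I|\le2\tau$ for every interval but the last.

\medskip
\noindent\emph{Step 2.} By hypothesis,
\[
\sum_i|\tau-v_i(m)|\le\sqrt N\,\|R_m\|\le\frac{W_m\theta}2=\frac{N\tau}2.
\]
Discard the coordinates selected at steps $1$ and $m$. Since $N\ge8$, the remaining $v_i(m)$ add up to at least $(N-2)\tau-N\tau/2\ge N\tau/4$. Hence $\sum_I|\Delta_I|\ge N\tau/4$, with the last interval omitted.

\medskip
\noindent\emph{Step 3.} Merge these intervals from left to right, closing a group as soon as its total $\sum|\Delta_I|$ reaches $\tau$. Each closed group has total in $[\tau,3\tau]$, and this total is a signed sum of its weights. There are at least $(N/4-1)/3\ge N/24$ closed groups.
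\end{proof}

\begin{proof}[Proof of Theorem \ref{schedule}]
For part 1, let $n:=\lceil m/J\rceil$. The steps $2,\dots,m$ consist of $n-1$ complete blocks and at most one incomplete block. Lemma \ref{block} and \eqref{crude} give
\[
\|R_m\|^2\le23n\theta^2+\frac43,\qquad\text{while}\qquad W_m\ge1+\frac34(n-1)\ge\frac34n.
\]
Thus $\|f-T_m\|\le7\theta/\sqrt n+2/n$, which implies the stated bound.

For part 2, let $q:=\lfloor J/2\rfloor+1$ and $\theta_j:=4^{-j}$ for $0\le j<q$. These numbers lie in $[2^{-J},1]$. We may assume that $\max_jK(\theta_j)/\theta_j$ is finite. Let $A$ be any larger number. For large $m$, Lemma \ref{many} applies to every $\theta_j$, with the same $N\ge m/(8A^2)$. Lemma \ref{count}, with $\tau=W_m/N$, then yields
\[
\frac{qm}{192A^2}\le\frac{qN}{24}\le2m(1+\ln q)\log_2(2q+1).
\]
Since $J/2\le q\le J$, we conclude that $A\ge c\sqrt J/\ln J$ for an absolute constant $c>0$.
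\end{proof}

\end{document}
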